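\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand\qedsymbol{$\blacksquare$}
\newcommand{\e}{\varepsilon}
\newcommand{\X}{\mathbf X}
\newcommand{\T}{\mathbf T}
\newcommand{\N}{\mathbf N}
\newcommand{\cG}{\mathcal G}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Optimal Dubins' Paths with a Small Geodesic Curvature Bound on Closed Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a unit speed vehicle on a closed Riemannian manifold whose geodesic curvature is bounded by a small number $\e$, and ask how far it must travel to change its position and heading. If the sectional curvature is nonpositive, we show that the shortest path between any two configurations has length $\theta/\e+O(\e^{-1/2})$, where $\theta$ is the least angle between the two headings that parallel transport can produce. The error term cannot be improved in general. On non-flat surfaces of nonpositive curvature, we determine the growth exponent of the worst-case length; it is one of $0,\frac13,\frac25,\frac37,\ldots$, or $\frac12$. On an arbitrary closed manifold, we bound the coefficient of $1/\e$ by an isoperimetric integral over the invariant sets of the geodesic flow. The bound is attained on the round two-sphere, where it equals $\pi^2/2$. The coefficient is zero if the flow is ergodic, and arbitrarily small smooth deformations of the sphere can make it arbitrarily small.
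\end{abstract}

\section{Introduction}
A fast vehicle with weak steering stays close to a geodesic for a long time. In the plane, Dubins' theorem \cite{Dub} shows that a turn through an angle $\theta$ costs a length of at least $\theta/\e$ when the curvature is bounded by $\e$. On a closed surface, the vehicle crosses the whole surface many times during such a turn, and the geometry may work for it or against it. Darbha et al.\ \cite{Dar} meet this regime at the end of their study of Dubins' paths on the unit sphere. They prove that three arcs suffice when the turning radius $r=(1+\e^2)^{-1/2}$ is at most $\frac12$, and observe that the length of a U-turn becomes infinite as $r\to1$. They also point out that the theory available for more general surfaces concerns the existence of paths and not their length. This article asks how fast the length grows, and which features of the manifold decide the rate.

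The structure of optimal paths has been studied in $\R^3$ \cite{Sus} and on surfaces of constant curvature \cite{MP}; on the sphere, Kumar et al.\ \cite{Kum} list the candidates for $r\le\frac{\sqrt3}{2}$. On a closed manifold, a connecting path exists for every $\e>0$ because the geodesic flow is recurrent; see Lobry \cite{Lob}, and Chitour and Sigalotti \cite{CS,SC}, who also treat non-compact surfaces. The recurrence argument does not estimate the length. When the uncontrolled motion is periodic, as on the round sphere, small controls can be handled by averaging \cite{BP}; see also \cite{BC} for the count of switchings on $SO(3)$. Averaging over a period is not available for a general geodesic flow.

The main contribution of this article is a formula for the optimal length, with a uniform error of order $\e^{-1/2}$, on every closed manifold of nonpositive curvature. The leading term depends only on the holonomy. For surfaces of nonpositive curvature on which this term vanishes, we find the true growth exponent. Without any assumption on the curvature, we give an upper bound for the leading term that is exact on the sphere and zero for ergodic flows. Several ideas in the proofs come from elsewhere. Lemma \ref{lem:dense} is due to Eberlein and Heber \cite{EH}, and Lemma \ref{lem:align} is in the spirit of \cite{AMS}. Lemma \ref{lem:merge} uses the ``dead core'' effect known from reaction-diffusion equations \cite{BSS}. Isoperimetric inequalities were used to grow reachable sets in incompressible flows in \cite{CNS,BIN}, and first integrals govern the large drift limit of eigenvalue problems in \cite{BHN}.

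Section 2 describes the model. Section 3 states and proves the main results. In section 4, we return to the sphere and compare it with other manifolds. Supporting calculations are collected in an appendix.

\section{Mathematical Formulation}
\subsection{Model}
Let $M$ be a smooth, closed, connected Riemannian manifold of dimension $n\ge2$. A configuration is a point $v=(\X,\T)$ of the unit tangent bundle $SM$, which carries the Sasaki metric. An admissible path satisfies
\begin{equation}\label{eq:model}
\frac{d\X}{ds}=\T,\qquad \nabla_s\T=\mathbf u(s)\perp\T,\qquad |\mathbf u(s)|\le\e,
\end{equation}
where $s$ is arc length and $\mathbf u$ is measurable. The bound $\e\in(0,1]$ is the $U_{max}$ of \cite{Dar}. On the unit sphere, with $\N=\X\times\T$ and $\mathbf u=u_g\N$, these equations become
\begin{equation}\label{eq:sphere}
\X'=\T,\qquad \T'=-\X+u_g\N,\qquad \N'=-u_g\T .
\end{equation}

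The choice $\mathbf u=0$ gives the geodesic flow $\phi_s$. We write $\cG$ for its generator and $m$ for the Liouville probability measure, which it preserves. A \emph{first integral} is a function invariant under $\phi_s$. A vector field $W$ on $SM$ is \emph{vertical} if it changes only the heading. If $W$ is vertical and $|W|\le1$, the integral curves of $\cG+\e W$ are admissible.

\subsection{Shortest path problem formulation}
Let $d_\e(v,w)$ be the least length of an admissible path from $v$ to $w$. By the Arzel\`a--Ascoli theorem, it is attained when finite and is lower semicontinuous. Reversing paths gives $d_\e(v,w)=d_\e(-w,-v)$. The worst-case length and its leading coefficient are
$$D(\e):=\sup_{v,w}d_\e(v,w),\qquad \Lambda:=\limsup_{\e\to0}\,\e D(\e).$$
The results involve three quantities that do not depend on $\e$.

\emph{Holonomy angle.} Call two unit vectors \emph{parallel} if parallel transport along some curve carries one to the other. Define
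$$\theta(v,w):=\inf\{\angle(v,v'):\ v'\text{ has the same base point as }v\text{ and is parallel to }w\}.$$

\emph{Order of flatness.} For a surface with Gaussian curvature $K$, let $q$ be the supremum of the integers $k\ge0$ for which all derivatives of $K$ of order less than $k$ vanish along some complete geodesic. Thus $q=0$ means that no complete geodesic stays in $\{K=0\}$. If $K\le0$, then $q$ is even or infinite, since a form of odd degree that does not change sign is zero.

\emph{Isoperimetric profile of the flow.} For $f\in L^1(m)$, let
$$P(f):=\sup\Big\{\int f\dv W\,dm:\ W\text{ smooth and vertical},\ |W|\le1\Big\}.$$
This is the total variation of $f$ with respect to the heading. For a set $E$, write $P(E):=P(1_E)$. For $0<x<1$, define
$$I(x):=\inf\{P(E):\ m(E)=x,\ E\text{ is }\phi_s\text{-invariant up to null sets}\},$$
with $\inf\emptyset=\infty$. Below, $c$ and $C$ denote positive constants independent of $\e$ and of the configurations, and $\asymp$ denotes equality up to such constants for small $\e$.

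\section{Main Results}
The \emph{rank} of a geodesic is the dimension of the space of parallel Jacobi fields along it. The rank of a manifold of nonpositive curvature is the least rank of its geodesics.

\begin{theorem}\label{th:hol}
If $M$ has nonpositive sectional curvature, then for all $v,w\in SM$ and $0<\e\le1$,
$$\frac{\theta(v,w)}{\e}\ \le\ d_\e(v,w)\ \le\ \frac{\theta(v,w)}{\e}+\frac{C}{\sqrt\e}.$$
If the rank is one, then $\theta\equiv0$ and $D(\e)\le C\e^{-1/2}$. Otherwise, $\e D(\e)\to\max\theta>0$.
\end{theorem}

\begin{theorem}\label{th:surf}
Let $M$ be a surface with $K\le0$ and $K\not\equiv0$.
\begin{itemize}
\item[(i)] If $q=0$, then $D(\e)\asymp\log(1/\e)$.
\item[(ii)] If $0<q<\infty$, then $D(\e)\asymp\e^{-q/(2q+2)}$.
\item[(iii)] If $q=\infty$, then $D(\e)=\e^{-1/2+o(1)}$. If $M$ contains a flat cylinder around a closed geodesic, then $D(\e)\asymp\e^{-1/2}$.
\end{itemize}
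\end{theorem}

The logarithmic law in (i) is the one expected from hyperbolic dynamics; it is included to complete the list.

\begin{theorem}\label{th:gen}
On every closed manifold $M$,
$$\Lambda\ \le\ \int_0^1\frac{dx}{I(x)}\ <\ \infty .$$
If the geodesic flow has a non-constant Lipschitz first integral, then $D(\e)\asymp1/\e$. If $m$ is ergodic, or has at most countably many ergodic components, then $D(\e)=o(1/\e)$.
\end{theorem}

The proofs rest on the following intermediate results:
\begin{itemize}
\item First integrals and holonomy give lower bounds for the length (Lemma \ref{lem:lower}).
\item In nonpositive curvature, two parallel configurations can be connected cheaply. This takes two steps.
\begin{itemize}
\item A single geodesic follows the past of the first configuration and the future of the second, within a distance that depends only on $M$ (Lemmas \ref{lem:dense} and \ref{lem:align}).
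\item If two geodesics remain at a bounded distance over a length of order $\e^{-1/2}$, the vehicle can leave one and merge exactly into the other (Lemma \ref{lem:merge}).
\end{itemize}
\item On any $M$, the volume of a reachable set grows at a rate of at least $\e$ times its perimeter $P$, and reachable sets become invariant as $\e\to0$ (Lemmas \ref{lem:var} and \ref{lem:vol}).
\end{itemize}

\subsection{Lower bounds}
\begin{lemma}\label{lem:lower}
On any $M$, we have $\e\,d_\e(v,w)\ge\theta(v,w)$. If $F$ is a $1$-Lipschitz first integral, then $\e\,d_\e(v,w)\ge|F(v)-F(w)|$.
\end{lemma}
\begin{proof}
In a parallel frame along an admissible path, $\T$ moves on the unit sphere with speed at most $\e$. This gives the first inequality. For the second, let $v(s)$ be an admissible path. For almost every $s$, the distance from $v(s+h)$ to $\phi_hv(s)$ is at most $\e|h|+o(h)$. Hence $|\frac{d}{ds}F(v(s))|\le\e$ almost everywhere.
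\end{proof}

\subsection{Alignment of parallel configurations}
In this subsection and the next, $M=H/\Gamma$ has nonpositive curvature and $H$ is its universal cover. For a vector $z$ tangent to $H$, let $\gamma_z$ be its geodesic. If $z\ne0$, let $z(\pm\infty)$ be the endpoints of $\gamma_z$ in the boundary at infinity. We include the short proof of the following fact from \cite{EH}.

\begin{lemma}\label{lem:dense}
Let $\Gamma'$ have finite index in $\Gamma$, and let $z,z'\in SH$ be parallel. Then $z(\infty)$ lies in the closure $Z$ of the orbit $\Gamma'z'(\infty)$.
\end{lemma}
\begin{proof}
Let $F(v)$ be the least angle between $v$ and a vector at the same point that is directed at a point of $Z$. This function descends to the compact space $S(H/\Gamma')$. It is Lipschitz, because the curvature is bounded and so Busemann functions have uniformly bounded Hessians. By convexity of Busemann functions, $F\circ\phi_s\ge F$ for $s\ge0$. Both sides have the same integral, so $F$ is a first integral.

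Suppose $F$ is differentiable at $v$; it is then differentiable along the orbit of $v$. Let $\nabla^hF$ and $\nabla^vF$ be its horizontal and vertical gradients, both of which are perpendicular to $\gamma_v$. By invariance, $\langle\nabla^hF,Y\rangle+\langle\nabla^vF,Y'\rangle$ is constant for every perpendicular Jacobi field $Y$. Let $J$ be the Jacobi field with $(J,J')=(\nabla^vF,-\nabla^hF)$ at $s=0$. Since $\langle J,Y'\rangle-\langle J',Y\rangle$ is also constant, this equality holds for all $s$. Thus $J$ is bounded on $\R$. As $(|J|^2)''\ge2|J'|^2$, it follows that $J'=0$.

Therefore $\nabla^hF=0$ almost everywhere. Being Lipschitz, $F$ is then invariant under the flow of the horizontal lift of any vector field, and hence under parallel transport. So $F(z)=F(z')=0$.
\end{proof}

We use the following known facts.
\begin{itemize}
\item[(F1)] By rank rigidity \cite{Ba85,BS}, $H=\R^k\times\Sigma\times H_1\times\cdots\times H_l$. Here $\Sigma$ is a product of irreducible symmetric spaces of non-compact type and rank at least two, and each $H_i$ has rank one and dimension at least two. Factors may be absent. Components of a vector are written $v_0,v_\Sigma,v_1,\ldots,v_l$, and $G$ is the identity component of the isometry group of $\Sigma$.
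\item[(F2)] Some subgroup $\Gamma'$ of finite index in $\Gamma$ preserves each factor, acts on $\Sigma$ through $G$, and acts on $\R^k$ by translations. The last property holds because $\Gamma$ normalizes a lattice of translations of $\R^k$ \cite{E83}.
\item[(F3)] Two vectors $v,w\in SH$ are parallel exactly when $v_0=w_0$, $w_\Sigma\in Gv_\Sigma$, and $|v_i|=|w_i|$ for $i\ge1$. Indeed, the holonomy group of $\Sigma$ is the isotropy group in $G$, and that of $H_i$ is transitive on the unit sphere by the Berger--Simons theorem \cite{Sim}. In particular, $\Gamma'$ maps every vector to a parallel one.
\item[(F4)] Suppose $\gamma_{z_i}$ has rank one in $H_i$. Any two points at infinity sufficiently close to $z_i(-\infty)$ and $z_i(\infty)$ are joined by a geodesic that passes within a fixed distance of $\gamma_{z_i}(0)$ \cite[Lemma III.3.1]{Ba95}.
\item[(F5)] Every vector tangent to $\Sigma$ lies in a closed Weyl chamber, and each $G$-orbit meets each closed chamber exactly once. A regular vector $z_\Sigma$ lies in only one chamber. The stabilizer of $z_\Sigma(\infty)$ in $G$ fixes the endpoints of all non-zero vectors in that closed chamber. The map $h\mapsto(hz_\Sigma(-\infty),hz_\Sigma(\infty))$ from $G$ to $Gz_\Sigma(-\infty)\times Gz_\Sigma(\infty)$ is open. See \cite[Chapter 2]{E96}.
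\end{itemize}

\begin{lemma}\label{lem:align}
There is a constant $b\ge1$, depending only on $M$, with the following property. If $v,w\in SH$ are parallel, there are $g,g'\in\Gamma$ and a unit speed geodesic $\sigma$ such that
$$d(\sigma(s),g\gamma_v(s))\le b\quad(s\le0),\qquad d(\sigma(s),g'\gamma_w(s))\le b\quad(s\ge0).$$
\end{lemma}
\begin{proof}
If $H=\R^k$, use $\Gamma'$ to translate both base points into a fixed compact set, and take $\sigma=g\gamma_v$.

Otherwise, fix a unit vector $z$ at a point $o$ such that $z_0=0$, $z_\Sigma$ is regular, and each $z_i$ is non-zero and tangent to a geodesic of rank one. Let $\mathcal P$ be the set of vectors parallel to $z$. By (F4) and (F5), there are open neighborhoods $O^\pm$ of $z(\pm\infty)$ and a number $R$ such that, whenever $z^\pm\in\mathcal P$ and $z^\pm(\pm\infty)\in O^\pm$:
\begin{itemize}
\item[(a)] for each $i\ge1$, a geodesic from $z_i^-(-\infty)$ to $z_i^+(\infty)$ passes within $R$ of $o_i$;
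\item[(b)] some $h\in G$ satisfies $hz_\Sigma(\pm\infty)=z^\pm_\Sigma(\pm\infty)$ for both signs, and moves $o_\Sigma$ by at most $R$.
\end{itemize}
By Lemma \ref{lem:dense}, each vector of $\mathcal P$ can be moved by an element of $\Gamma'$ so that its forward endpoint lies in $O^+$. The same element works for nearby vectors. Since $\mathcal P/\Gamma'$ is compact, we may enlarge $R$ so that the base point of the moved vector can always be kept within $R$ of $o$. The same holds for backward endpoints and $O^-$.

Now let $v,w$ be parallel. By (F3) and (F5), there is $z^-\in\mathcal P$ at the base point of $v$ such that $v_\Sigma$ lies in the closed chamber of $z^-_\Sigma$ and each $v_i$, $i\ge1$, is a non-negative multiple of $z_i^-$. Choose $z^+$ for $w$ in the same way. Move the pairs $(v,z^-)$ and $(w,z^+)$ by elements $g,g'\in\Gamma'$ as above, keeping their names. We construct $\sigma$ one factor at a time.

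In $\R^k$, let $\sigma_0(s)=o_0+sv_0$. In $H_i$, take the geodesic in (a), with speed $|v_i|=|w_i|$ and with $\sigma_i(0)$ within $R$ of $o_i$. In $\Sigma$, let $y$ be the vector of $Gv_\Sigma=Gw_\Sigma$ in the closed chamber of $z_\Sigma$, and set $\sigma_\Sigma=h\gamma_y$.

To compare $\sigma_\Sigma$ with $\gamma_{w_\Sigma}$ when $y\ne0$, choose $h_1\in G$ with $h_1z_\Sigma=z_\Sigma^+$. Then $h_1y=w_\Sigma$ by (F5). The element $h_1^{-1}h$ fixes $z_\Sigma(\infty)$, so it fixes $y(\infty)$. Hence $\sigma_\Sigma(\infty)=w_\Sigma(\infty)$. The same argument with $-z_\Sigma$ and $-y$ gives $\sigma_\Sigma(-\infty)=v_\Sigma(-\infty)$.

In every factor, the distance between the components of $\sigma(s)$ and $\gamma_w(s)$ is therefore convex and bounded for $s\ge0$. So it does not exceed its value at $s=0$, which is at most $2R$. The same holds for $\gamma_v$ and $s\le0$. We may take $b=1+2R(l+2)$.
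\end{proof}

\subsection{Merging into a nearby geodesic}
\begin{lemma}\label{lem:merge}
Fix $b\ge1$. There is $C_0$ such that the following holds for small $\e$ with $\tau=C_0\e^{-1/2}$. If $\gamma_-,\gamma_+$ are unit speed geodesics of $H$ with $d(\gamma_-(t),\gamma_+(t))\le b$ for $|t|\le\tau$, then an admissible path of length at most $4\tau$ leads from $\gamma_-'(-\tau)$ to $\gamma_+'(\tau)$.

If $M$ is a surface, one may instead take $\tau=C_0\log(1/\e)$ when $q=0$, and $\tau=C_0\e^{-q/(2q+2)}$ when $0<q<\infty$.
\end{lemma}
\begin{proof}
Set $\mu=\e/4$. In all cases, $\tau\ge100b$ and $\mu\tau\le\frac1{100}$ for small $\e$. Let $\rho_t$ be the distance to the line $\gamma_-(\R)$ if $t<0$, and to the line $\gamma_+(\R)$ if $t\ge0$. This function is convex, and $\rho_t^2$ is smooth. Consider curves $p:[-\tau,\tau]\to H$ with $p(\pm\tau)=\gamma_\pm(\pm\tau)$, and the functional
$$\mathcal E(p)+\mu\int_{-\tau}^{\tau}\rho_t(p(t))\,dt,\qquad \mathcal E(p):=\frac12\int_{-\tau}^{\tau}|p'|^2dt .$$
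No headings are prescribed. We will see that the penalty enforces them.

First replace $\rho_t$ by $(\rho_t^2+\delta^2)^{1/2}$. A minimizer exists and satisfies $\nabla_tp'=\mu\nabla(\rho_t^2+\delta^2)^{1/2}$. Compare it with the geodesic $p_0$ between the same endpoints, which minimizes $\mathcal E$ and has $\rho_t(p_0)\le b$ by convexity. As $\delta\to0$, a subsequence of minimizers converges in $C^1$ to a curve $p$ such that
\begin{gather}
|\nabla_tp'|\le\mu\ \text{ a.e.},\qquad \nabla_tp'=\mu\nabla\rho_t\ \text{ where }\rho_t(p)>0\text{ and }t\ne0,\label{eq:EL}\\
\mathcal E(p_0)\le\mathcal E(p)\le\mathcal E(p_0)+2\mu b\tau,\qquad \int_{-\tau}^{\tau}\rho_t(p)\,dt\le2b\tau.\label{eq:comp}
\end{gather}
The endpoints are at a distance between $2\tau-b$ and $2\tau+b$. So the mean of $|p'|^2$ lies between $(1-\frac b{2\tau})^2$ and $(1+\frac b{2\tau})^2+2\mu b$, while $|p'|$ varies by at most $2\mu\tau$. Hence $\frac12\le|p'|\le2$. The curve has length at most $4\tau$ and geodesic curvature at most $4\mu=\e$.

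We claim that $y(t):=d(p(t),\gamma_-(\R))$ vanishes near $t=-\tau$. At the times in $(-\tau,0)$ where $y>0$, \eqref{eq:EL} gives
\begin{equation}\label{eq:y}
y''=\mu+\nabla^2\rho_t(p',p')\ \ge\ \mu .
\end{equation}
So once $y$ leaves zero, it increases until $t=0$. If the claim fails, then $y$ is positive, convex and increasing on $(-\tau,0]$, and $y(t)\ge\mu(t+\tau)^2/2$. By \eqref{eq:comp}, $\mu\tau^3/6\le2b\tau$. This is false for $\tau=C_0\e^{-1/2}$ with $C_0^2>48b$. For the shorter values of $\tau$ on surfaces, the contradiction comes from the Hessian term in \eqref{eq:y}; see Appendix \ref{app:upper}.

Thus $p$ starts along the line $\gamma_-(\R)$. Suppose it starts backwards. Then $f(t):=d(p(t),\gamma_-(\tau))$ has $f(-\tau)=2\tau$, $f'(-\tau)\ge\frac12$ and $f''\ge-\mu$. So $f$ is increasing, which contradicts $f(\tau)\le b$. Hence the initial heading is $\gamma_-'(-\tau)$. Reversing time shows that the final heading is $\gamma_+'(\tau)$.
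\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hol}]
The lower bound is Lemma \ref{lem:lower}. Since $d_\e$ is non-increasing in $\e$, it suffices to prove the upper bound for small $\e$.

First let $v,w\in SM$ be parallel, and choose lifts that are parallel in $H$. Take $b$ from Lemma \ref{lem:align} and $\tau$ from Lemma \ref{lem:merge}. Apply Lemma \ref{lem:align} to the parallel vectors $\phi_{2\tau}v$ and $\phi_{-2\tau}w$. Lemma \ref{lem:merge} on the interval $[-2\tau,0]$ leads from $gv$ to $\sigma'(0)$. On $[0,2\tau]$, it leads from $\sigma'(0)$ to $g'w$. Projecting to $M$,
\begin{equation}\label{eq:par}
d_\e(v,w)\le8\tau\qquad\text{whenever $v$ and $w$ are parallel.}
\end{equation}

For general $v,w$, choose $v'$ parallel to $w$ with $\beta:=\angle(v,v')\le\theta(v,w)+\e$. Write $v=E_1$ and $v'=E_1\cos\beta+E_2\sin\beta$ with $E_1,E_2$ orthonormal. Drive with $\T(s)=E_1(s)\cos\e s+E_2(s)\sin\e s$, where $E_1,E_2$ are parallel transported along the path. This path is admissible. After a length $\beta/\e$, its heading is parallel to $v'$, and hence to $w$. Now \eqref{eq:par} gives the upper bound.

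If the rank is one, then $H=H_1$ and $\theta\equiv0$ by (F3). Otherwise, (F2) and (F3) show that each holonomy orbit of $M$ is a finite union of compact submanifolds of positive codimension in the unit sphere. So $\theta\not\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:surf}]
Here the rank is one, so any two configurations are parallel. The upper bounds follow from \eqref{eq:par} with the values of $\tau$ in Lemma \ref{lem:merge}. The lower bounds are derived in Appendix \ref{app:lower}.
\end{proof}

\subsection{Growth of reachable sets}
We now drop the assumption on the curvature. Let
$$P_\cG(f):=\sup\Big\{\int f\,\cG\psi\,dm:\ \psi\text{ smooth},\ |\psi|\le1\Big\}$$
be the total variation along the flow. Both $P$ and $P_\cG$ are lower semicontinuous in $L^1$. The field $\cG$, the vertical fields and their brackets span the tangent spaces of $SM$. This has the following standard consequences; the last two follow from the local statements in \cite{GN} by a finite cover of the connected manifold $SM$.
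\begin{itemize}
\item[(F6)] The set reachable from a configuration within any positive length has non-empty interior \cite{Kre}.
\item[(F7)] A bounded sequence of functions on which $P+P_\cG$ is bounded has a subsequence converging in $L^1$.
\item[(F8)] There is $\alpha\in(0,1)$ such that $P(E)+P_\cG(E)\ge c\,\omega(m(E))$ for all measurable $E$, where $\omega(x):=\min(x,1-x)^\alpha$.
\end{itemize}
Invariant sets are those with $P_\cG(E)=0$. Hence $I$ is lower semicontinuous, $I\ge c\,\omega$, and $1/I$ is integrable.

For a function $F$ and numbers $t_1<t_2$, let $F^{t_1,t_2}:=\min(\max(F,t_1),t_2)$.

\begin{lemma}\label{lem:var}
Let $F=\e\,d_\e(v,\cdot)$ and $B=\{t_1<F<t_2\}$. Then
$$P(F^{t_1,t_2})\le m(B),\qquad P_\cG(F^{t_1,t_2})\le2\e\,m(B).$$
\end{lemma}
\begin{proof}
Write $f=F^{t_1,t_2}$. Let $\psi_s$ be the flow of $\cG+\e W$, where $W$ is smooth and vertical with $|W|\le1$. Its orbits are admissible, so $f(\psi_sw)-\e s$ is non-increasing in $s$. The derivative of $f(\psi_sw)$ vanishes at almost every $s$ for which its value is $t_1$ or $t_2$. Therefore, for $h>0$,
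\begin{equation}\label{eq:inc}
f(\psi_hw)-f(w)\le\e\int_0^h1_B(\psi_sw)\,ds .
\end{equation}
Integrate over $w$, divide by $h$, and let $h\to0$. Since $\dv\cG=0$, we obtain $-\e\int f\dv W\,dm\le\e\,m(B)$. This is the first inequality.

For the second, take $W=0$. The function $f\circ\phi_h-f$ has mean zero, and by \eqref{eq:inc} its positive part has integral at most $\e h\,m(B)$. So its $L^1$ norm is at most $2\e h\,m(B)$. Divide by $h$ and let $h\to0$.
\end{proof}

\begin{lemma}\label{lem:vol}
There are a number $t_0$ and a function $\nu$, depending only on $M$, with $\nu(t)>0$ for $t>0$ and $\nu(t_0)=1$, such that
$$m\{\e\,d_\e(v,\cdot)\le t\}\ge\nu(t),\qquad m\{\e\,d_\e(\cdot,w)\le t\}\ge\nu(t).$$
In particular, $\e D(\e)\le2t_0$.
\end{lemma}
\begin{proof}
Let $F=\e\,d_\e(v,\cdot)$ and $V(t)=m\{F\le t\}$. As $h\downarrow0$, the function $(F^{t,t+h}-t)/h$ converges in $L^1$ to the indicator of $\{F>t\}$. At each point where $V$ is differentiable, Lemma \ref{lem:var}, lower semicontinuity and (F8) give
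$$3V'(t)\ge(P+P_\cG)(\{F>t\})\ge c\,\omega(V(t)).$$
By (F6), $V(t)>0$ for $t>0$. Put $\Omega(x)=\int_0^x\omega^{-1}$. While $V<1$, the non-decreasing function $\Omega(V(t))$ has derivative at least $c/3$ almost everywhere. We may therefore take $t_0=3\Omega(1)/c$ and $\nu(t)=\Omega^{-1}(\min(ct/3,\Omega(1)))$.

The second inequality follows by reversing paths. For $t=t_0$, both sets have full measure, so they intersect.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gen}]
Choose $\e_j\to0$ and $v_j,w_j$ with $\e_jd_{\e_j}(v_j,w_j)\to\Lambda$. Let $F_j=\e_jd_{\e_j}(v_j,\cdot)$. By Lemmas \ref{lem:var} and \ref{lem:vol}, these functions are uniformly bounded, $P(F_j)\le1$, and $P_\cG(F_j)\le2\e_j$. By (F7), a subsequence converges in $L^1$ and almost everywhere to a function $F$ with $P_\cG(F)=0$. Thus $F$ is invariant up to null sets. Let $V(t)=m\{F\le t\}$.

Fix $0<t<\Lambda$. Lemma \ref{lem:vol} gives $V(t)\ge\nu(t)>0$. With $\delta=(\Lambda-t)/3$ and $j$ large, the triangle inequality gives $F_j\ge t+\delta$ on the set $\{\e_jd_{\e_j}(\cdot,w_j)\le\delta\}$. Hence $V(t)\le1-\nu(\delta)<1$.

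Passing to the limit in Lemma \ref{lem:var} gives $P(F^{t,t+h})\le m\{t\le F\le t+h\}$. Divide by $h$ and let $h\downarrow0$ as before. The set $\{F\le t\}$ is invariant and has the same perimeter as its complement, so
\begin{equation}\label{eq:ode}
V'(t)\ \ge\ P(\{F\le t\})\ \ge\ I(V(t))\ >\ 0\qquad\text{for almost every }t\in(0,\Lambda).
\end{equation}
Since $V$ is non-decreasing, the image under $V$ of the measure $V'(t)\,dt$ is at most Lebesgue measure. Consequently,
$$\Lambda\le\int_0^\Lambda\frac{V'(t)}{I(V(t))}\,dt\le\int_0^1\frac{dx}{I(x)} .$$

If there are at most countably many ergodic components, $F$ takes countably many values outside a null set. Then $V$ is a pure jump function and $V'=0$ almost everywhere, so \eqref{eq:ode} forces $\Lambda=0$. The statement on Lipschitz first integrals follows from Lemmas \ref{lem:lower} and \ref{lem:vol}.
\end{proof}

\section{Results and Conclusions}
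We now return to the U-turn of \cite{Dar}, in which the vehicle must come back to its initial location on the unit sphere with the opposite heading. Let $g_0$ be the round metric.

\begin{corollary}\label{cor:sphere}
Let $\eta>0$.
\begin{itemize}
\item[(i)] On the unit two-sphere, $\e D(\e)$ and $\e\,d_\e(v,-v)$ both converge to $\int_0^1dx/I(x)=\pi^2/2$.
\item[(ii)] If $f$ is smooth and sufficiently small in $C^1$, the metric $e^{2f}g_0$ has $\Lambda\le\pi^2/2+\eta$.
\item[(iii)] There are functions $f$, arbitrarily small in $C^\infty$, for which $e^{2f}g_0$ has $\Lambda\le\eta$.
\end{itemize}
\end{corollary}
\begin{proof}
See Appendix \ref{app:sphere}.
\end{proof}

Part (i) can also be obtained by averaging \cite{BP}; its role here is to show that Theorem \ref{th:gen} is sharp. It says that the U-turn has length asymptotic to $\pi^2/(2\sqrt{1-r^2})$ as $r\to1$. By (ii) and (iii), a slight conformal deformation of the sphere cannot make weak steering much more expensive, but it can make it cheaper by any prescribed factor.

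The following table compares several closed manifolds. The sixth row uses Pesin's theorem that such flows have at most countably many ergodic components \cite{Pes}.
\begin{center}
\begin{tabular}{ll}
\hline
Manifold & Worst-case length $D(\e)$\\
\hline
Round two-sphere & $\pi^2/(2\e)+o(1/\e)$\\
Flat torus & $\pi/\e+O(\e^{-1/2})$\\
Product of two hyperbolic surfaces & $\pi/(2\e)+O(\e^{-1/2})$\\
$\Gamma\backslash SL(3,\R)/SO(3)$, with $\Gamma\subset SL(3,\R)$ & $\pi/(3\e)+O(\e^{-1/2})$\\
Nonpositive curvature and rank one & $O(\e^{-1/2})$\\
All transverse Lyapunov exponents non-zero a.e. & $o(1/\e)$\\
Surface with $K\le0$ and $q=2,4,6,\ldots$ & $\asymp\e^{-1/3},\ \e^{-2/5},\ \e^{-3/7},\ldots$\\
Surface with $K<0$ & $\asymp\log(1/\e)$\\
\hline
\end{tabular}
\end{center}

All cases of Theorem \ref{th:surf} occur. Take a thin collar $\cosh^2y\,dx^2+dy^2$, $|y|<\delta$, around a simple closed geodesic of an orientable hyperbolic surface. Replace $\cosh y$ by a positive, even, convex function $A(y)$ that agrees with it near $y=\pm\delta$. Since $K=-A''/A$, we can make $K$ vanish only on $y=0$, to any even order, or make it vanish on a cylinder. The last choice shows that the error term in Theorem \ref{th:hol} cannot be improved.

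One question is left open. We have not shown that $\e D(\e)$ converges on every closed manifold. Theorem \ref{th:gen} shows that $\Lambda>0$ requires a continuum of invariant sets of finite perimeter, while our lower bound requires a Lipschitz first integral.

\section{Appendix}
In the first two subsections, $H$ is a surface and $(x,y)$ are Fermi coordinates along a geodesic. The metric is $A^2dx^2+dy^2$, where
$$A_{yy}=|K|A,\qquad A(x,0)=1,\qquad A_y(x,0)=0 .$$
Thus $1\le A\le C$ on any strip of fixed width. Along a curve $p$,
\begin{equation}\label{eq:hess}
\nabla^2y(p',p')=\frac{A_y}{A}\,\big(|p'|^2-y'^2\big).
\end{equation}

\subsection{Proof of Lemma \ref{lem:merge} for surfaces}\label{app:upper}
Let $q<\infty$. Along each complete geodesic, some derivative $\partial_y^jK(x,0)$ with $j\le q$ is not identically zero. By compactness of $SM$, there are $\ell,\ell_0,c_0>0$ such that, along any geodesic, every $x$-interval of length $\ell$ contains an interval of length $\ell_0$ on which $\max_{j\le q}|\partial_y^jK(x,0)|\ge c_0$. For such $x$,
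\begin{equation}\label{eq:Ay}
A_y(x,y)\ge\int_0^y|K(x,\xi)|\,d\xi\ge c\,y^{q+1},\qquad 0\le y\le4b .
\end{equation}
Indeed, all norms on polynomials of degree $q$ are equivalent. So for $y\le1$ the Taylor polynomial of $K(x,\cdot)$ has $L^1$ norm at least $cy^{q+1}$ on $[0,y]$, while the remainder contributes $O(y^{q+2})$. This proves \eqref{eq:Ay} for small $y$, and monotonicity extends it to $y\le4b$ with a smaller constant.

Now use Fermi coordinates along $\gamma_-$. Suppose, as in the proof of Lemma \ref{lem:merge}, that $y(t)$ is positive, convex and increasing on $(-\tau,0]$. By \eqref{eq:comp}, $y(-\tau/2)\le4b$. On the interval $\mathcal I=[-\tau,-3\tau/4]$, we therefore have $y\le4b$ and, by convexity, $0\le y'\le16b/\tau<\frac14$. Since $\frac12\le|p'|\le2$, the coordinate $x$ is monotone on $\mathcal I$, with speed between two positive constants. By \eqref{eq:y}, \eqref{eq:hess} and \eqref{eq:Ay}, there are $\ell_1,c_1>0$, independent of $C_0$, with
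$$y'(t+\ell_1)\ge y'(t)+c_1y(t)^{q+1}\qquad\text{whenever }[t,t+\ell_1]\subset\mathcal I .$$
If $y(t)=Y$, iteration gives $y(t+2k\ell_1)\ge Y+k^2\ell_1c_1Y^{q+1}$ within $\mathcal I$. Hence $y$ doubles from a value $Y\le4b$ in a time of at most $CY^{-q/2}$.

Because $y''\ge\mu$, the value $Y_0=\mu^{1/(q+1)}$ is reached in a time of at most $\sqrt2\,Y_0^{-q/2}$. Summing over the doublings, $y$ exceeds $4b$ after a time of at most $C\mu^{-q/(2q+2)}$ if $q>0$, and $C\log(1/\mu)$ if $q=0$. For large $C_0$, this is less than the length $\tau/4$ of $\mathcal I$, a contradiction. \hfill$\blacksquare$

\subsection{Lower bounds in Theorem \ref{th:surf}}\label{app:lower}
Suppose the derivatives of $K$ of order less than $k$ vanish along a complete geodesic $\gamma$. In Fermi coordinates along a lift of $\gamma$, we have $|K|\le C|y|^k$ and $|A_y|\le C|y|^{k+1}$ for $|y|\le1$. By \eqref{eq:hess}, an admissible path starting at $\gamma'(0)$ satisfies
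$$y(0)=y'(0)=0,\qquad |y''|\le\e+C|y|^{k+1}\quad\text{while }|y|\le1 .$$

Let $k\ge1$, and place the target at a point where $K<0$. It is at a positive distance from $\gamma$, so for small $\e$ the path must reach $|y|=Y:=\e^{1/(k+1)}$. Until it does, $|y''|\le C\e$. Its length is therefore at least $c(Y/\e)^{1/2}=c\,\e^{-k/(2k+2)}$. Take $k=q$ in case (ii), and let $k\to\infty$ in case (iii). In a flat cylinder, $|y''|\le\e$ up to a fixed value of $|y|$, which gives the bound $c\,\e^{-1/2}$.

For (i), take $k=0$, let $\gamma$ be a closed geodesic, and place the target off $\gamma$. The inequality gives $|y(s)|\le\e\,e^{Cs}$, so the length is at least $c\log(1/\e)$. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:sphere}}\label{app:sphere}
Let $\mathcal V$ be the unit vertical field. By \eqref{eq:sphere}, a smooth function $\psi(\N)$ has $\cG\psi=0$ and $\mathcal V\psi=-\langle\nabla\psi,\T\rangle$.

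(i) The mean of $|\mathcal V\psi|$ over a great circle is $\frac2\pi|\nabla\psi|$. So $P(\psi)$ is $\frac{2}{\pi}\cdot\frac1{4\pi}$ times the total variation of $\psi$ on $S^2$. This identity extends to $L^1$ by convolution with rotations, which increases neither variation. The invariant sets have the form $E=\{\N\in\bar E\}$, and hence
$$P(E)=\frac{\operatorname{perimeter}(\bar E)}{2\pi^2}.$$
The isoperimetric inequality on $S^2$ gives $I(x)=\frac2\pi\sqrt{x(1-x)}$. Therefore $\int_0^1dx/I=\pi^2/2$, and $\Lambda\le\pi^2/2$.

Conversely, over a length $2\pi$ an admissible path stays within $O(\e)$ of a great circle motion. Over such an interval, $\int|\langle\T,\mathbf e\rangle|\,ds\le4+O(\e)$ for every unit vector $\mathbf e$. By \eqref{eq:sphere}, $\N$ is displaced by an angle of at most $4\e+O(\e^2)$. A U-turn of length $L$ reverses $\N$, so $\pi\le(\frac L{2\pi}+1)(4\e+O(\e^2))$. Hence $\e L\ge\pi^2/2-O(\e)$.

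(ii) Identify the unit tangent bundles of $g_0$ and $e^{2f}g_0$ by scaling. The new geodesic flow is generated by $e^{-f}(\cG+\langle\nabla f,\N\rangle\mathcal V)$, and its Liouville measure is proportional to $e^{2f}m$. The new measure and the new perimeter differ from $m$ and $P$ by factors that tend to $1$ uniformly as $f\to0$.

A set $E$ invariant under the new flow satisfies $\cG1_E=-\langle\nabla f,\N\rangle\mathcal V1_E$ in the sense of distributions. So $P_\cG(E)\le\|\nabla f\|_\infty P(E)$. By (F8), the new profile satisfies $I_f\ge c\,\omega$ uniformly for $f$ small in $C^1$. By (F7), as $f\to0$ in $C^1$, any sequence of invariant sets of bounded perimeter has a subsequence converging to an invariant set of $g_0$. Hence $\liminf I_f(x)\ge I(x)$. Theorem \ref{th:gen} and Fatou's lemma, with the integrable majorant $1/(c\,\omega)$, give (ii).

(iii) Let $\Psi_k$ be the diffeomorphism of $S^2$ that rotates $\N=(N_1,N_2,N_3)$ about the first axis by the angle $kN_1^2$. It preserves area and commutes with $\N\mapsto-\N$. So $h:=N_3^2\circ\Psi_k^{-1}$ is smooth and even. By Funk's theorem \cite{Hel}, there is a smooth function $\varphi$ whose mean over the great circle with pole $\N$ is $h(\N)$. Differentiating this mean shows that the mean of $\langle\nabla\varphi(\X),\N\rangle\X$ is $-\nabla h$. Since $\T=\N\times\X$, the mean of $\langle\nabla\varphi(\X),\N\rangle\T$ is $-\N\times\nabla h$.

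Take $f=\lambda\varphi$ with $\lambda\downarrow0$. Testing the invariance of a set $E_\lambda$ against $\psi(\N)$, and dividing by $\lambda$, gives
$$\int_{E_\lambda}e^{\lambda\varphi}\,\langle\nabla\varphi,\N\rangle\,\langle\nabla\psi,\T\rangle\,dm=0 .$$
Every limit set $\{\N\in\bar E\}$ arising in (ii) therefore satisfies $\int_{\bar E}\langle\nabla\psi,\N\times\nabla h\rangle=0$ for all $\psi$. Thus $\bar E$ is invariant under the divergence-free field $\N\times\nabla h$. Outside a null set, the orbits of this field are the curves $\Psi_k\{N_3=\text{const}\}$. So $\bar E=\Psi_k\{N_3\in B\}$ for some $B\subset[-1,1]$, and the limit set has measure $x=|B|/2$.

Suppose $\delta<x<1-\delta$. Then $B$ is neither null nor of full measure in $(-1+\delta,1-\delta)$. Since $\bar E$ has finite perimeter, $B$ is, up to a null set, a finite union of intervals there, and has an endpoint $a$ with $|a|<1-\delta$. The perimeter of $\bar E$ is at least the length of $\Psi_k\{N_3=a\}$, which is at least
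$$k\oint_{N_3=a}\sqrt{1-N_1^2}\;|d(N_1^2)|-2\pi\ \ge\ c_\delta k-2\pi .$$
For the remaining values of $x$, use $\liminf I_f\ge I$ from (ii). For large $k$, Fatou's lemma now gives
$$\limsup_{\lambda\to0}\Lambda\big(e^{2\lambda\varphi}g_0\big)\ \le\ \frac{2\pi^2}{c_\delta k-2\pi}+C\sqrt\delta .$$
Choosing first $\delta$ small and then $k$ large makes the right side less than $\eta$. Every sufficiently small $\lambda>0$ then gives a function $f=\lambda\varphi$ as required. \hfill$\blacksquare$

\end{document}
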